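\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\RR{\mathbb{R}}
\def\L{\mathcal{L}}
\def\M{\mathcal{M}}
\def\C{\mathcal{C}}
\def\eps{\varepsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\wsup}{WSup}
\DeclareMathOperator*{\winf}{WInf}
\DeclareMathOperator{\wmax}{WMax}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\cond}[2]{\par\medskip\noindent\begin{tabular}{c|c}
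$#1$ & \begin{minipage}{0.82\textwidth}#2\end{minipage}\end{tabular}\par\medskip}

\begin{document}

\title{Vector Duality without Convexity: The Ordering Cones for Which the Dual and the Loose Dual Are Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y$ be a normed space ordered by a closed, convex, pointed, solid cone $K$. A vector problem (P) given by a perturbation mapping has a dual, whose variables are linear operators, and a loose dual, whose variables are positive operators. Dinh and Long proved stable strong duality for both under convexity and regularity assumptions. We determine the spaces $(Y,K)$ in which convexity is superfluous. The dual has no gap for every compactly generated problem if and only if $\dim Y=\infty$. The loose dual has this property if and only if $K$ is \emph{octahedral}; for the cone over a unit ball this means that the norm is octahedral in the sense of Godefroy and Maurey. The two duals have the same value for all such problems exactly when $\dim Y=1$ or $K$ is octahedral. We also characterize the cones for which calmness alone gives stable strong duality for all separable problems with finitely many constraints. A Banach space carries such a cone if and only if it contains $\ell^1(\omega_1)$. For objectives in $L^\infty[0,1]$, stable strong duality is equivalent to calmness under arbitrary separable cone constraints.
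\medskip

\noindent{\bf Keywords}\quad Nonconvex vector optimization $\cdot$ perturbation mappings $\cdot$ loose dual problem $\cdot$ vector Farkas lemmas $\cdot$ stable strong duality $\cdot$ octahedral norms

\noindent{\bf Mathematics Subject Classification (2020)}\quad 49N15 $\cdot$ 90C26 $\cdot$ 90C29 $\cdot$ 90C46 $\cdot$ 46B20
\end{abstract}

\section{Introduction}

The subject of this paper is the vector problem
\[
({\rm P}^L)\qquad \winf_{x\in X}\,[\Phi(x,0)-L(x)].
\]
Here $\Phi\colon X\times Z\to Y\cup\{+\infty_Y\}$ is a perturbation mapping, $L\in\L(X,Y)$, and the weak infimum refers to a closed, convex, pointed cone $K\subset Y$ with nonempty interior. Given a cone $S\subset Z$, Dinh and Long \cite{DL} attach to it a \emph{dual} and a \emph{loose dual} problem,\footnote{In \cite{DL} the operators $T$ with $\Phi^*(\cdot,T)\equiv\{+\infty_Y\}$ are discarded. They contribute only the value $-\infty_Y$, so we keep them.}
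\begin{align*}
({\rm D}^L)&\qquad \wsup_{T\in\L(Z,Y)}[-\Phi^*(L,T)],\\
({\rm D}^L_\ell)&\qquad \wsup_{T\in\L_+(S,K)}[-\Phi^*(L,T)],
\end{align*}
where $\L_+(S,K)$ consists of the operators with $T(S)\subset K$. The superscript is omitted when $L=0$.

Duality with operator multipliers has been developed under convexity assumptions in, for example, \cite{Tanino,BGW,HLRT,DGLL,CDLP,DL2,DL}. For nonconvex problems one usually gives up linear multipliers. They are replaced by penalties and augmented Lagrangians in the scalar case \cite{Burke,RW,GM2}, and by nonlinear Lagrangians \cite{HY} or convex processes \cite{GM} in the vector case. The closest results we know with linear multipliers concern multiobjective integer programs, where matrix multipliers can give better bounds than the convex hull relaxation \cite{DSS,BPSS}.

All the multipliers constructed in \cite{DL} have the form $z\mapsto z^*(z)k_0$ with $k_0\in\inte K$. Operators of higher rank are never needed there, and under a monotonicity condition the two duals are equally good. This suggests the following question.
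\begin{quote}
\emph{For which ordered spaces $(Y,K)$ do the operators of higher rank make convexity unnecessary, and for which is the loose dual really weaker than the dual?}
\end{quote}
We have not found this question in the literature. Our answer has three parts.

Firstly, we treat compactly generated problems, such as those with continuous data on a compact set. The dual has no gap for all of them if and only if $\dim Y=\infty$ (Theorem \ref{thm:gap}). The loose dual has no gap for all of them if and only if $K$ satisfies a geometric condition $(O)$, which we call octahedrality (Theorem \ref{thm:loose}). The two duals always have the same value if and only if $\dim Y=1$ or $K$ is octahedral (Theorem \ref{thm:compare}).

Secondly, we treat stable strong duality, which includes dual attainment. It always forces the problem to be calm. Two conditions $(R)$ and $(R_+)$ characterize the cones for which, conversely, calmness suffices for the dual and for the loose dual, in all separable problems with finitely many constraints (Theorem \ref{thm:strong}). In an atomless space $L^\infty(\mu)$ this holds for all separable cone constraints (Theorem \ref{thm:Linf}).

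Thirdly, we identify these conditions with notions of Banach space geometry. The cone over a unit ball is octahedral if and only if the norm is octahedral (Proposition \ref{prop:norm}). A Banach space has an octahedral cone with a bounded base if and only if it is not reflexive, and a cone satisfying $(R)$ or $(R_+)$ if and only if it contains $\ell^1(\omega_1)$ (Theorem \ref{thm:iso}). The last statement rests on a renorming theorem of Avil\'es, Mart\'inez-Cervantes and Rueda Zoca \cite{AMR}.

As an illustration, take the cone-constrained problem
\[
({\rm VP})\qquad \winf\{F(x): x\in C,\ G(x)\in -S\},
\]
with $C$ compact, $F$ and $G$ continuous, $S$ closed and convex, and at least one feasible point. If $K$ is the positive cone of $C[0,1]$, Corollary \ref{cor:farkas} gives
\begin{equation}\label{eq:intro}
\big[x\in C,\ G(x)\in-S\ \Rightarrow\ F(x)\notin -K\big]\iff
\big[\exists T\in\L_+(S,K)\ \forall x\in C:\ F(x)+T(G(x))\notin -K\big],
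\end{equation}
with no convexity and no constraint qualification. The same is true for the cone $\{(r,a):r\ge\|a\|\}$ in $\RR\times\ell^1$. It is false for the corresponding cone in $\RR\times\ell^2$, although (D) still has no gap there.

Section 2 reduces the duality statements to scalar ones and introduces the test problems used in the converse implications. Section 3 deals with the duality gap and Section 4 with attainment. Special cones and problems are discussed in Section 5. Two technical proofs are placed in the Appendix.

\section{Preliminaries, Scalarization, and Test Problems}

\subsection{Preliminaries}

Throughout, $X$ and $Z$ are real locally convex Hausdorff spaces and $S\subset Z$ is a closed convex cone with dual cone $S^+$. The space $Y\ne\{0\}$ is normed, and $K\subset Y$ is an \emph{ordering cone}, by which we mean a closed, convex, pointed cone with nonempty interior. We write $y\leqq_K y'$ for $y'-y\in K$, and $t^+:=\max\{t,0\}$. The space $\L(X,Y)$ carries the topology of pointwise convergence. We always assume that $\dom\Phi(\cdot,0)\neq\emptyset$ and
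\begin{equation}\label{eq:mono}
\Phi(x,z-s)\leqq_K\Phi(x,z),\qquad \forall (x,z)\in\dom\Phi,\ \forall s\in S .
\end{equation}
Condition \eqref{eq:mono} is void when $S=\{0\}$. A statement about ``every $\Phi$'' refers to all choices of $X$, $Z$ and $S$, with $(Y,K)$ fixed.

$\bullet$ \emph{Weak infima and conjugates} \cite{Tanino,BGW,DL}. Let $\emptyset\ne M\subset Y$. If $M+\inte K=Y$, then $\winf M=\{-\infty_Y\}$. Otherwise
\[
\winf M=\cl(M+\inte K)\setminus(M+\inte K).
\]
Further, $\wsup M=-\winf(-M)$ and $\wmax M=M\cap\wsup M$. The value $+\infty_Y$ is ignored in a weak infimum and $-\infty_Y$ in a weak supremum, with $\wsup\{-\infty_Y\}=\{-\infty_Y\}$. The conjugate of $F$ is $F^*(L)=\wsup\{L(x)-F(x):x\in X\}$, and $\epi F^*=\{(L,y):y\in F^*(L)+K\}$. As in \cite{DL}, put
\[
\M:=\bigcup_{T\in\L(Z,Y)}\epi\Phi^*(\cdot,T),\qquad \M_+:=\bigcup_{T\in\L_+(S,K)}\epi\Phi^*(\cdot,T).
\]

$\bullet$ \emph{Duality properties.} The pair $({\rm P}^L)-({\rm D}^L)$ has \emph{zero gap} if $\winf({\rm P}^L)=\wsup({\rm D}^L)$. It satisfies \emph{strong duality} if $\winf({\rm P}^L)=\wmax({\rm D}^L)$. We add the word \emph{stable} when the property holds for all $L\in\L(X,Y)$. The same terms are used for the loose dual.

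$\bullet$ \emph{Scalarization.} Fix $k_0\in\inte K$ and let
\[
\sigma(y):=\inf\{t\in\RR: y\leqq_K tk_0\}=\max_{\lambda\in B}\lambda(y),\qquad B:=\{\lambda\in K^+:\lambda(k_0)=1\}.
\]
This is the functional of Gerth and Weidner \cite{GW}. It is continuous, sublinear and nondecreasing, and
\[
\sigma(y+tk_0)=\sigma(y)+t,\qquad \{\sigma\le0\}=-K,\qquad \{\sigma<0\}=-\inte K.
\]
Since $K$ is pointed, $\|y\|_\sigma:=\max\{\sigma(y),\sigma(-y)\}$ is a continuous norm. For this norm, $\sigma$ and all $\lambda\in B$ are $1$-Lipschitz. Define
\begin{align*}
p(L,y)&:=\inf\{\sigma(\Phi(x,0)-L(x)+y):(x,0)\in\dom\Phi\},\\
d_T(L,y)&:=\inf\{\sigma(\Phi(x,z)-L(x)-T(z)+y):(x,z)\in\dom\Phi\},
\end{align*}
and $d:=\sup_{T\in\L(Z,Y)}d_T$, $d_+:=\sup_{T\in\L_+(S,K)}d_T$. Then $d_+\le d\le p<+\infty$. Adding $tk_0$ to $y$ adds $t$ to each of these functions.

\begin{lemma}\label{lem:scal}
Let $L\in\L(X,Y)$.

$\rm(i)$ $\epi\Phi(\cdot,0)^*=\{p\ge0\}$ and $\epi\Phi^*(\cdot,T)=\{d_T\ge0\}$.

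$\rm(ii)$ Two of the sets $\winf({\rm P}^L)$, $\wsup({\rm D}^L)$, $\wsup({\rm D}^L_\ell)$ coincide if and only if the corresponding two of the functions $p(L,\cdot)$, $d(L,\cdot)$, $d_+(L,\cdot)$ coincide.

$\rm(iii)$ The pair $({\rm P}^L)-({\rm D}^L)$ satisfies strong duality if and only if for each $y$ with $p(L,y)\ge0$ there is $T\in\L(Z,Y)$ with $d_T(L,y)\ge0$. The same holds for $({\rm D}^L_\ell)$ with $T\in\L_+(S,K)$.
\end{lemma}

\begin{proof} See Appendix \ref{app:scal}. \end{proof}

Thus stable strong duality means $\epi\Phi(\cdot,0)^*=\M$ for the dual and $\epi\Phi(\cdot,0)^*=\M_+$ for the loose dual, which is \cite[Theorem 4.2]{DL}.

\subsection{Three Classes of Perturbation Mappings}

Let $\C$ be the set of pairs $(L,y)$ for which some continuous seminorm $q$ on $Z$ satisfies
\begin{equation}\label{eq:calm}
\sigma(\Phi(x,z)-L(x)+y)+q(z)\ge0,\qquad\forall(x,z)\in\dom\Phi .
\end{equation}
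If $d_T(L,y)\ge0$, then \eqref{eq:calm} holds with $q(z)=\|T(z)\|_\sigma$. Hence
\begin{equation}\label{eq:chain}
\M_+\subset\M\subset\C\subset\epi\Phi(\cdot,0)^*.
\end{equation}

\begin{definition}
The mapping $\Phi$ is called

$\rm(a)$ \emph{compactly generated} if its epigraph $\{(x,z,w):\Phi(x,z)\leqq_K w\}$ equals $Q+\{0\}\times(-S)\times K$ for a compact set $Q\subset X\times Z\times Y$;

$\rm(b)$ \emph{separable} if $\{\Phi(x,z)-L(x):(x,z)\in\dom\Phi\}$ is a separable subset of $Y$ for each $L$;

$\rm(c)$ \emph{calm} if $\C=\epi\Phi(\cdot,0)^*$.
\end{definition}

Property (c) is a global vector form of the classical notion of calmness, or exact penalization \cite{Burke}. By \eqref{eq:chain}, it is necessary for stable strong duality in every space $Y$.

\begin{example}\label{ex:VP}
For a feasible problem (VP), the mappings
\begin{align*}
\Phi_1(x,z)&:=F(x) &&\text{if } x\in C,\ G(x)+z\in-S,\\
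\Phi_3(x,x',x'',z)&:=F(x+x') &&\text{if } x+x''\in C,\ G(x)+z\in-S,
\end{align*}
equal to $+\infty_Y$ elsewhere, produce Lagrange and Fenchel--Lagrange duals \cite[Sections 5, 6]{DL}. They satisfy \eqref{eq:mono} for the cones $S$ and $\{0\}\times\{0\}\times S$, respectively. If $C$ is compact and $F,G$ are continuous on $C$, then $\Phi_1$ is compactly generated, with $Q=\{(x,-G(x),F(x)):x\in C\}$.
\end{example}

\subsection{Test Problems}

Let $(y_j)$ be a finite or infinite sequence in $Y$, and put $\hat y_j:=y_j-\sigma(y_j)k_0$. Let $\gamma\colon J\to Y$ be the curve that starts at $0$ and runs at unit speed out and back along the segments $[0,\hat y_1],[0,\hat y_2],\dots$ in turn. If the total length $l$ is finite, then $J=[0,l]$ and $\gamma(l)=0$. Otherwise $J=[0,\infty)$. Note that $\sigma\circ\gamma=0$. The \emph{test problem} of $(y_j)$ is
\[
\winf\{\gamma(r)-t^+k_0:\ (r,t)\in J\times[-1,1],\ t\le0\},
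\]
with the perturbation mapping $\Phi_1$ for $X=\RR^2$, $Z=\RR$, $S=\RR_+$ and $G(r,t)=t$. We call it \emph{compact} when $J$ is compact. This happens whenever $\sum_j\|y_j\|<\infty$, and then $\Phi_1$ is compactly generated.

A test problem has a Lipschitz objective and a single linear constraint with a Slater point. Convexity is the only hypothesis of \cite[Theorem 4.3]{DL} that it lacks. We identify $T\in\L(\RR,Y)$ with $v=T(1)$, so that $T$ is positive exactly when $v\in K$.

\begin{lemma}\label{lem:test}
The test problem of $(y_j)$ is separable and calm, and $p(0,0)=0$. If $\eps\ge0$ and $d_v(0,0)\ge-\eps$, then $\sigma(v)\ge1-\eps$ and
\begin{equation}\label{eq:test}
\sigma(y_j+tv)\ge\sigma(y_j)+t^+-\eps,\qquad\forall j,\ \forall t\in[-1,1].
\end{equation}
\end{lemma}

\begin{proof}
Separability is clear, and $p(0,0)=0$ because $\sigma\circ\gamma=0$. Let $x=(r,t)$ and $(x,z)\in\dom\Phi_1$. Then $t^+\le|z|$, the point $\bar x=(r,t-t^+)$ is feasible, and
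\[
\Phi_1(x,z)-L(x)=\Phi_1(\bar x,0)-L(\bar x)-t^+\big(k_0+L(0,1)\big).
\]
So $p(L,y)\ge0$ implies \eqref{eq:calm} with $q(z)=\|k_0+L(0,1)\|_\sigma|z|$. Finally, the choice $z=-t$ gives $d_v(0,0)\le\sigma(\gamma(r)+tv)-t^+$ for $r\in J$ and $|t|\le1$. Apply this first with $r=0$, $t=1$, and then with $\gamma(r)=\hat y_j$.
\end{proof}

\section{Zero Duality Gap and Vector Farkas Lemmas}

\subsection{The Dual Problem}

We first reduce the constraint to finitely many scalar ones.

\begin{lemma}\label{lem:red}
Let $\Phi$ be compactly generated by $Q$. For $(L,y)\in\L(X,Y)\times Y$, consider the compact set $\Delta:=\{(w-L(x)+y,z):(x,z,w)\in Q\}$. Then
\begin{align}
p(L,y)&=\min\{\sigma(u):(u,z)\in\Delta,\ z\in S\},\label{eq:p}\\
d_T(L,y)&=\inf\{\sigma(u+T(s-z)):(u,z)\in\Delta,\ s\in S\}.\label{eq:d}
\end{align}
If $p(L,y)=0$ and $\eps>0$, there are $z_1^*,\dots,z_n^*\in S^+$, $n\ge1$, such that each $(u,z)\in\Delta$ satisfies
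\begin{equation}\label{eq:alt}
\sigma(u)>-\eps\qquad\text{or}\qquad\max_i\,[-z_i^*(z)]\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
As $\sigma$ is nondecreasing, the infima defining $p$ and $d_T$ may be taken over the epigraph of $\Phi$ instead of its graph. This gives \eqref{eq:p} and \eqref{eq:d}.

Let $p(L,y)=0$. By \eqref{eq:p}, each point of the compact set $\{(u,z)\in\Delta:\sigma(u)\le-\eps\}$ has $z\notin S$. By separation, this set is covered by the open sets $\{(u,z):z^*(z)<-1\}$ with $z^*\in S^+$. Take a finite subcover, or $z_1^*=0$ if the set is empty.
\end{proof}

By \eqref{eq:p}, $p$ is finite. To prove $p=d$ or $p=d_+$ it is therefore enough, after a translation along $k_0$, to consider the pairs with $p(L,y)=0$.

\begin{theorem}[Characterization of zero gap for the dual]\label{thm:gap}
For an ordering cone $K\subset Y$, three assertions are equivalent:

$\rm(a)$ $\dim Y=\infty$,

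$\rm(b)$ $({\rm P})-({\rm D})$ has stable zero gap for every compactly generated $\Phi$,

$\rm(c)$ $({\rm P})-({\rm D})$ has zero gap for every compact test problem.
\end{theorem}

\begin{proof}
$[\rm(a)\Rightarrow(b)]$ Let $p(L,y)=0$ and $\eps>0$. Take $\Delta$ and $z_1^*,\dots,z_n^*$ from Lemma \ref{lem:red}. Let $U$ be the projection of $\Delta$ on $Y$, and $R:=\max_{u\in U}\|u\|_\sigma$. We shall find $T$ with $d_T(L,y)\ge-2\eps$.

\emph{Step 1.} Let $u_1,\dots,u_m$ be an $\eps/2$-net of $U$ for $\|\cdot\|_\sigma$, and choose $\lambda_j\in B$ with $\lambda_j(u_j)=\sigma(u_j)$. Then
\begin{equation}\label{eq:net}
\max_j\lambda_j(u)\ge\sigma(u)-\eps,\qquad\forall u\in U.
\end{equation}

\emph{Step 2.} By (a), $\bigcap_j\ker\lambda_j$ contains a subspace $W$ of dimension $n+1$. The cone $W\cap K$ is closed and pointed, so some nonzero linear functional on $W$ is positive on $(W\cap K)\setminus\{0\}$. Its kernel $V$ has dimension $n$ and meets $-K$ only at $0$. Hence $\sigma>0$ on $V\setminus\{0\}$. After scaling, a basis $v_1,\dots,v_n$ of $V$ satisfies
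\begin{equation}\label{eq:coer}
\sigma\Big(\sum_it_iv_i\Big)\ge R\max_i|t_i|,\qquad\forall t\in\RR^n.
\end{equation}

\emph{Step 3.} Put $T(z):=\sum_iz_i^*(z)v_i$, and let $(u,z)\in\Delta$, $s\in S$. If $\sigma(u)>-\eps$, then \eqref{eq:net} and $\lambda_j\circ T=0$ give
\[
\sigma(u+T(s-z))\ge\max_j\lambda_j(u)\ge-2\eps .
\]
Otherwise $z_i^*(s-z)\ge1$ for some $i$, by \eqref{eq:alt}. Then \eqref{eq:coer} gives $\sigma(u+T(s-z))\ge R-\sigma(-u)\ge0$. By \eqref{eq:d}, $d_T(L,y)\ge-2\eps$. Thus $d=p$, and (b) follows from Lemma \ref{lem:scal}.

$[\rm(b)\Rightarrow(c)]$ This is immediate.

$[\rm(c)\Rightarrow(a)]$ Suppose that $\dim Y<\infty$. Let $(y_j)$ be a finite $1/8$-net of the sphere $\{\|w\|_\sigma=1/2\}$, for the norm $\|\cdot\|_\sigma$. By (c), its test problem has a multiplier $v$ with $d_v(0,0)\ge-1/8$. Lemma \ref{lem:test} gives $\|v\|_\sigma\ge7/8$. Let $w=\pm v/(2\|v\|_\sigma)$, with the sign chosen so that $\sigma(w)=1/2$, and pick $j$ with $\|y_j-w\|_\sigma\le1/8$. By \eqref{eq:test},
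\[
\tfrac18\ge\sigma(y_j-w)\ge\sigma(y_j)-\tfrac18\ge\tfrac14,
\]
which is absurd.
\end{proof}

\subsection{The Loose Dual Problem}

The range of the operator just constructed meets $K$ only at $0$. Positive multipliers require a different construction and a property of the cone.

\cond{(O)}{For each finite set $N\subset Y$ and each $\eps>0$ there is $k\in K$ such that\\ $\sigma(k)=1$ and $\sigma(y-k)\ge\sigma(y)-\eps$ for all $y\in N$.}

We call $K$ \emph{octahedral} if $(O)$ holds. The name is explained by Proposition \ref{prop:norm}.

\begin{lemma}\label{lem:O}
Let $K$ be octahedral, let $U\subset Y$ be compact, and let $\eps,c,R>0$. Then there is $k\in K$ with $\sigma(k)=R$ and
\[
\sigma(u+tk)\ge\sigma(u)-\eps,\qquad\forall u\in U,\ \forall t\ge-c .
\]
\end{lemma}

\begin{proof}
Let $N$ be a finite $\eps/3$-net of $U$ for $\|\cdot\|_\sigma$. Apply $(O)$ to $(cR)^{-1}N$ and $\eps/(3cR)$, and multiply the resulting vector by $R$. This gives $k\in K$ with $\sigma(k)=R$ and $\sigma(y-ck)\ge\sigma(y)-\eps/3$ on $N$. Hence $\sigma(u-ck)\ge\sigma(u)-\eps$ on $U$. The case $t\ge-c$ follows by monotonicity.
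\end{proof}

\begin{theorem}[Characterization of zero gap for the loose dual]\label{thm:loose}
For an ordering cone $K\subset Y$, three assertions are equivalent:

$\rm(a)$ $K$ is octahedral,

$\rm(b)$ $({\rm P})-({\rm D}_\ell)$ has stable zero gap for every compactly generated $\Phi$,

$\rm(c)$ $({\rm P})-({\rm D}_\ell)$ has zero gap for every compact test problem.
\end{theorem}

\begin{proof}
$[\rm(a)\Rightarrow(b)]$ Let $p(L,y)=0$ and $\eps>0$, and take $\Delta$ and $z_1^*,\dots,z_n^*$ from Lemma \ref{lem:red}. Choose $c>0$ with $|z_i^*(z)|\le c$ for all $i$ and all $(u,z)\in\Delta$. Let $U_0$ be the projection of $\Delta$ on $Y$. By Lemma \ref{lem:O} we can choose $k_1,\dots,k_n\in K$ one after another so that, for the compact sets $U_i:=U_{i-1}+[-c,c]k_i$,
\begin{equation}\label{eq:ki}
\sigma(k_i)>\|u\|_\sigma\quad\text{and}\quad\sigma(u+tk_i)\ge\sigma(u)-\eps/n,\qquad\forall u\in U_{i-1},\ \forall t\ge-c .
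\end{equation}
The operator $T(z):=\sum_iz_i^*(z)k_i$ belongs to $\L_+(S,K)$. So only $s=0$ matters in \eqref{eq:d}.

Let $(u,z)\in\Delta$. Put $t_i:=-z_i^*(z)$, $u_0:=u$ and $u_i:=u_{i-1}+t_ik_i\in U_i$, so that $u_n=u-T(z)$. By \eqref{eq:alt}, either $\sigma(u_0)>-\eps$, or $t_i\ge1$ for some $i$. In the second case
\[
\sigma(u_i)\ge\sigma(t_ik_i)-\sigma(-u_{i-1})>0 .
\]
So in both cases $\sigma(u_i)>-\eps$ for some $i\in\{0,\dots,n\}$. By \eqref{eq:ki}, each later step lowers $\sigma$ by at most $\eps/n$. Hence $\sigma(u_n)\ge-2\eps$, and $d_T(L,y)\ge-2\eps$. This proves $d_+=p$.

$[\rm(b)\Rightarrow(c)]$ This is immediate.

$[\rm(c)\Rightarrow(a)]$ Let $N$ be finite and $0<\eps\le1$. The test problem of $\frac12N$ has a multiplier $v\in K$ with $d_v(0,0)\ge-\eps/2$. By Lemma \ref{lem:test}, $\sigma(v)\ge1/2$. Put $k:=v/\sigma(v)$. Inequality \eqref{eq:test} with $t=-1/(2\sigma(v))$ reads
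\[
\tfrac12\sigma(y-k)\ge\tfrac12\sigma(y)-\tfrac\eps2,\qquad\forall y\in N,
\]
which is $(O)$.
\end{proof}

\begin{theorem}[Dual versus loose dual]\label{thm:compare}
The equality $\wsup({\rm D}_\ell)=\wsup({\rm D})$ holds for every compactly generated $\Phi$ if and only if $\dim Y=1$ or $K$ is octahedral.
\end{theorem}

\begin{proof}
If $K$ is octahedral, then $d_+=d=p$ by Theorem \ref{thm:loose}. If $\dim Y=1$ and $T$ is not positive, then $\sigma(T(s))<0$ for some $s\in S$. So $d_T\equiv-\infty$ by \eqref{eq:d}, and again $d_+=d$.

Conversely, let $\dim Y\ge2$ and let $K$ not be octahedral. If $\dim Y=\infty$, Theorems \ref{thm:gap} and \ref{thm:loose} give a compact test problem with $\wsup({\rm D}_\ell)\ne\winf({\rm P})=\wsup({\rm D})$.

If $\dim Y<\infty$, choose $\lambda\in B$ positive on $K\setminus\{0\}$ and $\delta\in(0,1]$ with $\lambda\ge\delta\sigma$ on $K$. Consider (VP) with $X=Y\times\RR$, $Z=\RR$, $S=\RR_+$, $F(u,t)=u$, $G(u,t)=t$ and the compact set
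\[
C=\{(u,-1):\lambda(u)=0,\ \|u\|_\sigma\le1\}\cup\{(-k_0,1)\}.
\]
For $\Phi_1$ we have $d_v(0,0)=\inf\{\sigma(u+(t+s)v):(u,t)\in C,\ s\ge0\}$.

$\bullet$ A nonzero vector of $\ker\lambda$ is not in $-K$, so there is $v\in\ker\lambda$ with $\sigma(v)=1$. For $t=-1$ the expression under the infimum is nonnegative, since $\sigma\ge\lambda$. For $t=1$ it equals $s$. Hence $d(0,0)\ge0$.

$\bullet$ Let $k\in K$. If $\sigma(k)\le1/2$, then $d_k(0,0)\le\sigma(k-k_0)\le-1/2$. Otherwise put $k':=k/(2\sigma(k))\leqq_Kk$ and $u:=k'-\lambda(k')k_0$. Then $(u,-1)\in C$, and
\[
d_k(0,0)\le\sigma(u-k)\le\sigma(u-k')=-\lambda(k')\le-\delta/2 .
\]
Thus $d_+(0,0)\le-\delta/2<d(0,0)$, and Lemma \ref{lem:scal}(ii) applies.
\end{proof}

\begin{corollary}[Nonconvex stable vector Farkas lemma]\label{cor:farkas}
Let $\dim Y=\infty$ and let $\Phi$ be compactly generated. For each $(L,y)$, the assertions $(\alpha)$ and $(\beta)$ are equivalent:

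\hskip1cm $(\alpha)$ $\Phi(x,0)-L(x)+y\notin-K$ for all $x\in X$,

\hskip1cm $(\beta)$ some $T\in\L(Z,Y)$ satisfies $\Phi(x,z)-L(x)-T(z)+y\notin-K$ for all $(x,z)$.

\noindent Moreover, $\epi\Phi(\cdot,0)^*=\cl\M$, so stable strong duality holds for $({\rm P})-({\rm D})$ if and only if $\M$ is closed. If $K$ is octahedral, all this remains true with $\L_+(S,K)$, $\M_+$ and $({\rm D}_\ell)$.
\end{corollary}

\begin{proof}
Taking $z=0$ shows that $(\beta)$ implies $(\alpha)$. If $(\alpha)$ holds, then $p(L,y)>0$, because the minimum in \eqref{eq:p} is attained. By Theorem \ref{thm:gap}, $d_T(L,y)>0$ for some $T$, which gives $(\beta)$.

The set $\{p\ge0\}$ is an intersection of closed sets, and it contains $\M$. If $p(L,y)\ge0$, then $d(L,y+\eps k_0)>0$, so $(L,y+\eps k_0)\in\M$ for every $\eps>0$. Hence $\{p\ge0\}=\cl\M$. For the loose dual use Theorem \ref{thm:loose}.
\end{proof}

\section{Stable Strong Duality for Calm Problems}

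Dual attainment depends on two further properties of the cone.

\cond{(R)\ \ }{For each countable set $N\subset Y$ there is $v\in Y$ such that\\ $\sigma(y+tv)\ge\sigma(y)+t^+$ for all $y\in N$ and $t\in\RR$.}
\cond{(R_+)}{Condition $(R)$ holds with $v\in K$.}

By continuity, ``countable'' may be replaced by ``separable'' in both conditions. They are order analogues of the failure of the ball-covering properties studied in \cite{CLL,AMR}. They allow a linear operator to act as the penalty term of a sharp Lagrangian, an idea from scalar optimization \cite[Chapter 11]{RW}.

\begin{lemma}\label{lem:pen}
Suppose that \eqref{eq:calm} holds, and let $\Lambda_q:=\{z^*\in S^+:z^*\le q\}$. Then
\[
\sigma(\Phi(x,z)-L(x)+y)+\sup_{z^*\in\Lambda_q}[-z^*(z)]\ge0,\qquad\forall(x,z)\in\dom\Phi .
\]
\end{lemma}

\begin{proof}
Put $\rho(z):=\inf_{s\in S}q(z-s)$. By \eqref{eq:mono} and \eqref{eq:calm}, $\sigma(\Phi(x,z)-L(x)+y)\ge-\rho(z)$. The function $\rho$ is sublinear, vanishes on $S$, and satisfies $0\le\rho\le q$. Given $z$, the Hahn--Banach theorem yields a linear functional $f\le\rho$ with $f(z)=\rho(z)$. Then $-f\in\Lambda_q$.
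\end{proof}

\begin{theorem}[Characterizations of stable strong duality]\label{thm:strong}
For an ordering cone $K\subset Y$, label the following assertions:

$\rm(a)$ $(R)$ holds,

$\rm(b)$ $(R_+)$ holds,

$\rm(c)$ $({\rm P})-({\rm D})$ satisfies stable strong duality for every calm separable $\Phi$ with $\dim Z<\infty$,

$\rm(d)$ $({\rm P})-({\rm D}_\ell)$ satisfies stable strong duality for every calm separable $\Phi$ with $\dim Z<\infty$ and $S$ polyhedral,

$\rm(e)$ $({\rm P})-({\rm D})$ satisfies strong duality for every compact test problem,

$\rm(f)$ $({\rm P})-({\rm D}_\ell)$ satisfies strong duality for every compact test problem,

$\rm(g)$ $({\rm P})-({\rm D})$ has zero gap for every test problem, compact or not.

\noindent Then $[\rm(a)\Leftrightarrow(c)\Leftrightarrow(e)\Leftrightarrow(g)]$ and $[\rm(b)\Leftrightarrow(d)\Leftrightarrow(f)]$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:test}, (c) implies (e) and (g), and (d) implies (f).

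$[\rm(b)\Rightarrow(d)]$ Let $p(L,y)\ge0$ and take $q$ as in \eqref{eq:calm}. Since $\dim Z<\infty$, we may enlarge $q$ to a polyhedral norm. Then $\Lambda_q$ is a polytope. Let $z_1^*,\dots,z_n^*$ be its vertices. The linear hull $Y_0$ of the values $\Phi(x,z)-L(x)+y$, $(x,z)\in\dom\Phi$, is separable. For $i=1,\dots,n$, let $v_i\in K$ be given by $(R_+)$ for the separable set $Y_0+\lin\{v_1,\dots,v_{i-1}\}$.

The operator $T(z):=\sum_iz_i^*(z)v_i$ is positive. Adding its terms one at a time, we get
\[
\sigma(u-T(z))\ge\sigma(u)+\sum_i[-z_i^*(z)]^+\ge\sigma(u)+\sup_{z^*\in\Lambda_q}[-z^*(z)]
\]
for all $u\in Y_0$ and $z\in Z$. Lemma \ref{lem:pen} gives $d_T(L,y)\ge0$, and Lemma \ref{lem:scal}(iii) applies.

$[\rm(a)\Rightarrow(c)]$ Neither (D) nor calmness depends on $S$, so we may take $S=\{0\}$. Repeat the preceding argument with vectors $v_i\in Y$ given by $(R)$.

For the remaining implications we use an elementary fact. Let $\varphi\colon\RR\to\RR$ be convex with $\varphi(0)=0$. If $\varphi(t)\ge t^+$ at $t=\pm\tau$ for arbitrarily small $\tau>0$, then $\varphi(t)\ge t^+$ for all $t$. Indeed, $\varphi(ct)\ge c\varphi(t)$ for $c\ge1$.

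$[\rm(e)\Rightarrow(a)]$ and $[\rm(f)\Rightarrow(b)]$ Let $N=\{y_1,y_2,\dots\}$, and choose $a_j>0$ with $\sum_ja_j\|y_j\|<\infty$. The test problem of $(a_jy_j)$ is compact. So there is $v$ with $d_v(0,0)\ge0$, and $v\in K$ under (f). Dividing \eqref{eq:test} by $a_j$ gives $\sigma(y_j+tv)-\sigma(y_j)\ge t^+$ for $|t|\le1/a_j$. By the fact above, this holds for all $t$.

$[\rm(g)\Rightarrow(a)]$ Let $N$ be countable. The test problem of the countable set $\{my:y\in N,\ m=1,2,\dots\}$ has a multiplier $v$ with $d_v(0,0)\ge-1/4$. Put $w:=2v-\frac12k_0$. Inequality \eqref{eq:test} with $t=\pm1$ gives
\[
\sigma(my+\tfrac12w)\ge\sigma(my)+\tfrac12,\qquad\sigma(my-\tfrac12w)\ge\sigma(my).
\]
So $\sigma(y+tw)-\sigma(y)\ge t^+$ at $t=\pm1/(2m)$ for every $m$, and hence for all $t$.
\end{proof}

\begin{remark}
$\rm(i)$ The duality statements do not involve $k_0$. So $(O)$, $(R)$ and $(R_+)$ depend only on $K$.

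$\rm(ii)$ By $[\rm(g)\Rightarrow(a)]$, compactness cannot be removed from Theorem \ref{thm:gap} when $(R)$ fails, even for calm Lipschitz problems in two variables.

$\rm(iii)$ Some restriction on $Z$ is needed in (c). Let $Z$ be normed, $X=\{0\}$, $S=\{0\}$ and $\Phi(0,z)=-\|z\|k_0$. This mapping is calm and separable. But $d_T(0,0)\ge0$ means $\sigma(-T(z))\ge\|z\|$ for all $z$, so $T$ must embed $Z$ isomorphically in $Y$.
\end{remark}

In $L^\infty$ it is enough that $Z$ be separable, and $S$ may be any closed convex cone.

\begin{theorem}[Stable strong duality in $L^\infty$]\label{thm:Linf}
Let $\mu$ be an atomless probability measure, and let $Y=L^\infty(\mu)$ with its positive cone. If $Z$ and $\Phi$ are separable, then
\[
\M_+=\M=\C .
\]
Consequently, stable strong duality for $({\rm P})-({\rm D})$, stable strong duality for $({\rm P})-({\rm D}_\ell)$, and calmness of $\Phi$ are equivalent.
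\end{theorem}

\begin{proof}
Take $k_0=1$, so that $\sigma=\esssup$.

\emph{Step 1.} For each separable set $U\subset Y$ there are disjoint sets $\Omega_1,\Omega_2,\dots$ of positive measure with
\begin{equation}\label{eq:split}
\esssup_{\Omega_i}u=\sigma(u),\qquad\forall u\in U,\ \forall i .
\end{equation}
This is a standard splitting argument; compare \cite[Lemma 2.2]{AMR}. Let $(u_j)$ be dense in $U$, and list all triples of positive integers as $(i_n,j_n,m_n)$, $n\ge1$. Since $\mu$ has no atoms, we can choose measurable sets
\[
W_n\subset\{u_{j_n}>\sigma(u_{j_n})-1/m_n\}\quad\text{with}\quad0<\mu(W_{n+1})\le\mu(W_n)/3 .
\]
The sets $W_n':=W_n\setminus\bigcup_{l>n}W_l$ are disjoint, and $\mu(W_n')\ge\mu(W_n)/2$. Put $\Omega_i:=\bigcup_{i_n=i}W_n'$. Then \eqref{eq:split} holds for each $u_j$, and by continuity on all of $U$.

\emph{Step 2.} Let $(L,y)\in\C$, with seminorm $q$. Apply Step 1 to the set $U$ of values $\Phi(x,z)-L(x)+y$, $(x,z)\in\dom\Phi$. The set $\Lambda_q$ is equicontinuous and weak$^*$ closed. As $Z$ is separable, $\Lambda_q$ is weak$^*$ compact and metrizable, so it has a weak$^*$ dense sequence $(z_i^*)$. Define
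\[
T(z):=\sum_{i\ge1}z_i^*(z)\mathbf 1_{\Omega_i}\qquad\text{(pointwise sum)}.
\]
Then $\|T(z)\|_\infty\le q(z)$ and $T(S)\subset K$, so $T\in\L_+(S,K)$. By \eqref{eq:split},
\[
\sigma(u-T(z))\ge\sup_i\,[\sigma(u)-z_i^*(z)]=\sigma(u)+\sup_{z^*\in\Lambda_q}[-z^*(z)],\qquad\forall u\in U,\ \forall z\in Z.
\]
Lemma \ref{lem:pen} gives $d_T(L,y)\ge0$. Thus $\C\subset\M_+$, and \eqref{eq:chain} completes the proof.
\end{proof}

\section{Special Cases}

\subsection{Lagrange and Fenchel--Lagrange Duality for Lipschitz Problems}

\begin{corollary}[Stable strong duality for (VP)]\label{cor:lip}
Let $Y$ be as in Theorem \ref{thm:Linf}, and let $X$ and $Z$ be separable normed spaces. Let $F\colon X\to Y$ be Lipschitz, $G\colon X\to Z$, $C\subset X$, and $A:=C\cap G^{-1}(-S)\ne\emptyset$. Suppose that for some $\tau>0$,
\begin{equation}\label{eq:eb}
\dist(x,A)\le\tau\,[\dist(x,C)+\dist(G(x),-S)],\qquad\forall x\in X.
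\end{equation}
Then stable strong duality holds for the duals and the loose duals generated by $\Phi_1$ and $\Phi_3$.
\end{corollary}

\begin{proof}
Both mappings are separable, since $F(X)$ and $L(X)$ are. Let $c$ be a Lipschitz constant of $F$ and let $p(L,y)\ge0$. For $(x,x',x'',z)\in\dom\Phi_3$, comparison with the points of $A$ gives
\[
\sigma(F(x+x')-L(x)+y)\ge-c\|x'\|-(c+\|L\|)\dist(x,A).
\]
By \eqref{eq:eb}, $\dist(x,A)\le\tau(\|x''\|+\|z\|)$. So $\Phi_3$ is calm. Taking $x'=x''=0$ shows that $\Phi_1$ is calm. Now apply Theorem \ref{thm:Linf}.
\end{proof}

By Hoffman's error bound \cite{Hoffman}, \eqref{eq:eb} holds when $X$ and $Z$ are finite-dimensional, $C$ and $S$ are polyhedral, and $G$ is affine. So the conclusion holds for \emph{every} Lipschitz objective with values in $L^\infty[0,1]$ under finitely many consistent linear constraints in $\RR^n$.

\subsection{Function Spaces and Norm Cones}

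\begin{proposition}\label{prop:fun}
$\rm(i)$ The positive cone of $C(\Omega)$ is octahedral for every infinite compact Hausdorff space $\Omega$. So is the cone of positive operators among the bounded self-adjoint operators on an infinite-dimensional Hilbert space.

$\rm(ii)$ If $\sigma$ is G\^ateaux differentiable at some point, then $(R)$ fails.

$\rm(iii)$ For the positive cone of $L^\infty(\mu)$, where $\mu$ is a probability measure, each of $(R)$ and $(R_+)$ holds if and only if $\mu$ is atomless.
\end{proposition}

\begin{proof}
(i) In $C(\Omega)$ take $k_0=1$, so that $\sigma=\max$. Choose a maximizer of each $y\in N$. By Urysohn's lemma, some continuous $k\ge0$ with $\max k=1$ vanishes at these points. For operators take $k_0=I$. Choose unit vectors $\xi_y$ with $\langle y\xi_y,\xi_y\rangle\ge\sigma(y)-\eps$, and let $k$ be the orthogonal projection onto $\{\xi_y:y\in N\}^\perp$.

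(ii) The inequality in $(R)$ shows that $t\mapsto\sigma(y+tv)$ is not differentiable at $0$.

(iii) Near the indicator function of an atom, $\sigma=\esssup$ coincides with a linear functional, so (ii) applies. If $\mu$ is atomless, \eqref{eq:split} for $U=N$ and $i=1,2$ gives $(R_+)$ with $v=\mathbf 1_{\Omega_1}$.
\end{proof}

For a Banach space $E\ne\{0\}$, let $Y=\RR\times E$ and $K_E:=\{(r,a):r\ge\|a\|\}$. With $k_0=(1,0)$ we have $\sigma(r,a)=r+\|a\|$. The norm of $E$ is \emph{octahedral} if for each finite set $N\subset E$ and each $\eps>0$ there is a unit vector $e$ with
\begin{equation}\label{eq:oct}
\|a+e\|\ge\|a\|+1-\eps,\qquad\forall a\in N.
\end{equation}
This notion is due to Godefroy and Maurey; see \cite{God}, and \cite[Proposition 2.4]{HLP} for equivalent formulations. The norm of $\ell^1$ is octahedral, and that of $\ell^2$ is not.

\begin{proposition}\label{prop:norm}
$\rm(i)$ The cone $K_E$ is octahedral if and only if the norm of $E$ is octahedral.

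$\rm(ii)$ The cone $K_E$ satisfies $(R_+)$ if for each separable subspace $E_0\subset E$ there is a unit vector $e$ with
\begin{equation}\label{eq:rigid}
\|a+te\|=\|a\|+|t|,\qquad\forall a\in E_0,\ \forall t\in\RR .
\end{equation}
\end{proposition}

\begin{proof}
(i) Let the norm be octahedral and let $y_j=(r_j,a_j)$, $j=1,\dots,m$. Take $e$ as in \eqref{eq:oct} for the vectors $2a_j$, and put $k:=\frac12(1,-e)\in K_E$. Then $\sigma(k)=1$ and
\[
\sigma(y_j-k)=r_j-\tfrac12+\tfrac12\|2a_j+e\|\ge\sigma(y_j)-\tfrac\eps2 .
\]
Conversely, let $K_E$ be octahedral, let $N\subset E$ be finite with $0\in N$, and let $0<\eps<1$. Apply $(O)$ to the points $(0,a/2)$, $a\in N$. We get $k=(r,b)$ with $r\ge\|b\|$, $r+\|b\|=1$ and
\[
\|a-2b\|\ge\|a\|+2r-2\eps,\qquad\forall a\in N.
\]
Here $r\ge1/2$, and the case $a=0$ gives $0\le1-2\|b\|\le\eps$. So the unit vector $e:=-b/\|b\|$ satisfies $\|e+2b\|\le\eps$. Hence $\|a+e\|\ge\|a\|+1-3\eps$ on $N$.

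(ii) Let $E_0$ be spanned by the second components of the points of $N$, and put $v:=\frac12(1,e)\in K_E$. Then $\sigma(y+tv)=\sigma(y)+\frac12(t+|t|)$ for $y\in N$.
\end{proof}

\begin{example}\label{ex:sum}
Let $\Gamma$ be uncountable and $E=\ell^1(\Gamma)\oplus_2\ell^1(\Gamma)$. An $\ell^2$-sum of two nonzero spaces is never octahedral \cite[Proposition 4.7]{HLP}, so $K_E$ fails $(O)$. However, it satisfies $(R)$. Given a countable set $N$, choose $\xi\in\Gamma$ outside all the supports involved and put $v:=\frac12(1,(e_\xi,e_\xi))$. For $y=(r,(a_1,a_2))\in N$,
\[
\sigma(y+tv)=r+\tfrac t2+\Big[\big(\|a_1\|+\tfrac{|t|}2\big)^2+\big(\|a_2\|+\tfrac{|t|}2\big)^2\Big]^{1/2}\ge\sigma(y)+t^+ .
\]
So for some compact test problem the dual satisfies stable strong duality while the loose dual has a gap.
\end{example}

The table shows which properties hold for all compact test problems. The negative entries for $(R)$ in the second and third rows follow from Proposition \ref{prop:fun}(ii). In particular, the four conditions are pairwise different.

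\begin{center}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{zero gap} & \multicolumn{2}{c}{strong duality}\\
 & $({\rm D})$ & $({\rm D}_\ell)$ & $({\rm D})$ & $({\rm D}_\ell)$\\
Characterizing condition & $\dim Y=\infty$ & $(O)$ & $(R)$ & $(R_+)$\\ \hline
$\RR^m$, any ordering cone & no & no & no & no\\
$K_E$, $E=\ell^2$ & yes & no & no & no\\
$C[0,1]$ or $\ell^\infty$, positive cone & yes & yes & no & no\\
$K_E$, $E$ as in Example \ref{ex:sum} & yes & no & yes & no\\
$L^\infty[0,1]$, positive cone & yes & yes & yes & yes
\end{tabular}
\end{center}

\subsection{Banach Spaces That Carry Such Cones}

Recall that $K$ has a \emph{bounded base} if and only if $\lambda(k)\ge\delta\|k\|$ on $K$ for some $\lambda\in B$ and $\delta>0$.

\begin{theorem}[Isomorphic characterizations]\label{thm:iso}
Let $Y$ be a Banach space.

$\rm(i)$ $Y$ has an octahedral ordering cone with a bounded base if and only if $Y$ is not reflexive.

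$\rm(ii)$ $Y$ has an ordering cone satisfying $(R)$ if and only if it has one satisfying $(R_+)$, and this happens if and only if $Y$ contains an isomorphic copy of $\ell^1(\omega_1)$.
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix \ref{app:refl}.

(ii) Assume $(R)$. We adapt the usual argument for norms \cite{CLL,AMR}. If $v$ is given by $(R)$ for a separable subspace $Y_0$, then $w:=2v-k_0$ satisfies $\sigma(y+tw)\ge\sigma(y)+|t|$ for $y\in Y_0$. By transfinite recursion, choose such a vector $w_\alpha$ for $Y_0=\lin\{w_\beta:\beta<\alpha\}$, for each $\alpha<\omega_1$. Then $\sigma(\sum t_\alpha w_\alpha)\ge\sum|t_\alpha|$ for all finite sums. Uncountably many $w_\alpha$ lie in one ball, and $\sigma$ is bounded by a multiple of the norm. These vectors are therefore equivalent to the unit vector basis of $\ell^1(\omega_1)$.

Conversely, let $Y$ contain $\ell^1(\omega_1)$, and write $Y\cong\RR\times E$. Closed hyperplanes of $\ell^1(\omega_1)$ are isomorphic to $\ell^1(\omega_1)$, so $E$ also contains this space. By \cite[Theorem 1.3]{AMR}, a Banach space containing $\ell^1(\omega_1)$ has an equivalent norm for which each separable subspace $E_0$ admits a unit vector $e$ satisfying \eqref{eq:rigid}. For this norm $K_E$ satisfies $(R_+)$, by Proposition \ref{prop:norm}(ii). Finally, $(R_+)$ implies $(R)$.
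\end{proof}

By Theorems \ref{thm:compare} and \ref{thm:iso}(i), in a reflexive space of dimension at least two whose ordering cone has a bounded base, the loose dual is strictly weaker than the dual for some compactly generated problem.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:scal}}\label{app:scal}

Fix $L$ and drop it from the notation. Each of the functions $h=p,\ d_T,\ d,\ d_+$ satisfies
\[
h(y+w)\le h(y)+\sigma(w),\qquad h(y+tk_0)=h(y)+t .
\]
So either $h\equiv-\infty$, or $h$ is finite and continuous. Put $[h]:=\{-\infty_Y\}$ in the first case and $[h]:=\{y:h(-y)=0\}$ in the second. In the second case $h(-y)$ is the unique $t$ with $y+tk_0\in[h]$. Thus $[h]$ determines $h$, and for finite $h$,
\begin{equation}\label{eq:levels}
[h]-K=\{y:h(-y)\ge0\},\qquad[h]-\inte K=\{y:h(-y)>0\}.
\end{equation}
Also, for finite $h$, the set $[h]$ is the boundary of each of the open sets $\{y:h(-y)<0\}$ and $\{y:h(-y)>0\}$.

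Let $M$ be the set of finite values of $\Phi(\cdot,0)-L$. Then $M+\inte K=\{y:p(-y)<0\}$, so
\[
-\Phi(\cdot,0)^*(L)=\winf({\rm P}^L)=[p].
\]
In the same way $-\Phi^*(L,T)=[d_T]$. Together with \eqref{eq:levels}, this gives (i).

By \eqref{eq:levels}, the union of the sets $[d_T]-\inte K$ over all $T$ with finite $d_T$ is $\{y:d(-y)>0\}$. Hence $\wsup({\rm D}^L)=[d]$. Likewise $\wsup({\rm D}^L_\ell)=[d_+]$, and (ii) follows.

If $p\equiv-\infty$, both sides of (iii) hold. Let $p$ be finite. We have $\wmax({\rm D}^L)=[d]\cap\bigcup_T[d_T]$. Since $d_T\le p$, translation along $k_0$ shows that the condition in (iii) is equivalent to $[p]\subset\bigcup_T[d_T]$. This inclusion forces $d=p$, so it is equivalent to $[p]=\wmax({\rm D}^L)$. The argument for the loose dual is the same. \qed

\section{Proof of Theorem \ref{thm:iso}(i)}\label{app:refl}

$(\alpha)$ \emph{Reflexive spaces.} Suppose that $Y$ is reflexive, $K$ is octahedral, and $\lambda\in B$ satisfies $\lambda\ge\delta\|\cdot\|$ on $K$. By Lemma \ref{lem:O}, choose $k_1,k_2,\ldots\in K$ with $\sigma(k_n)=1$ and
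\[
\sigma(u+tk_n)\ge\sigma(u)-2^{-n},\qquad\forall u\in\sum_{1\le i<n}[-1,1]k_i,\ \forall t\ge-1 .
\]
We have $\|k_n\|\le1/\delta$. Since $\sigma$ is bounded by a multiple of the norm, also $\lambda(k_n)\ge\eta$ for some $\eta>0$.

A subsequence of $(k_n)$ converges weakly. By Mazur's lemma, its limit lies in the closed convex hull of every tail of $(k_n)$. So there are an integer $m$ with $2^{-m}<\eta/2$, a convex combination $a$ of $k_1,\dots,k_m$, and a convex combination $b$ of later terms, such that $\|a-b\|_\sigma<\eta/2$. Subtracting the terms of $b$ from $a$ in order, we get
\[
\sigma(a-b)\ge\sigma(a)-2^{-m}\ge\lambda(a)-2^{-m}>\eta/2,
\]
a contradiction.

$(\beta)$ \emph{Nonreflexive spaces: a family of functionals.} Write $Y\cong\RR\times E$ with $E$ nonreflexive. By the results of Singer and Pe\l czy\'nski \cite{Singer,Pel}, $E$ contains a bounded basic sequence $(e_i)$ for which some $f_0\in E^*$ satisfies $f_0(e_i)=1$ for all $i$. After rescaling, $\|e_i\|\le1$. Let $b$ be the basis constant, $E_n:=\cl\lin\{e_i:i\ge n\}$, and $M:=(1+b)\|f_0\|$.

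Compose $f_0$ with the natural projection of $E_1$ onto $E_n$, and extend the result by the Hahn--Banach theorem to $h_n\in E^*$ with $\|h_n\|\le M$. A weak$^*$ cluster point $h$ of $(h_n)$ vanishes at every $e_i$. The functionals $g_n:=h_n-h$ therefore satisfy
\[
\|g_n\|\le2M,\qquad g_n(e_i)=0\ \ (i<n),\qquad g_n(e_i)=1\ \ (i\ge n),
\]
and $0$ is a weak$^*$ cluster point of $(g_n)$. Define
\[
\mathcal G:=\{g\in E^*:\ \|g\|\le1+2M,\ \ g(e_i)\le1\text{ for all }i,\ \ g(e_i)=1\text{ for all large }i\},
\]
and $\nu(a):=\sup_{g\in\mathcal G}g(a)$. The function $\nu$ is continuous and sublinear.

$(\gamma)$ \emph{The bound $\nu(a)\ge c\|a\|$ with $c:=1/(2b+2)$.} Let $a\ne0$. We claim that $\dist(a,E_m)\ge c\|a\|$ for some $m$. Otherwise there are finite combinations $w,w'$ of the $e_i$, with $w'$ supported after $w$, both at distance less than $c\|a\|$ from $a$. Then $\|w\|\le b\|w-w'\|\le2bc\|a\|$. This gives $\|a\|\le(2b+1)c\|a\|$, which is false.

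Hence some $f\in E^*$ of norm one vanishes on $E_m$ and has $f(a)\ge c\|a\|$. For $n\ge m$ we have $f+g_n\in\mathcal G$. As $0$ is a cluster point of $(g_n(a))$, it follows that $\nu(a)\ge c\|a\|$.

$(\delta)$ \emph{The cone.} By $(\gamma)$, the set $K:=\{(r,a):r\ge\nu(-a)\}$ is an ordering cone with a bounded base. For $k_0=(1,0)$ we have $\sigma(r,a)=r+\nu(a)$. The vectors $k_i:=(1,-e_i)$, $i\ge1$, lie in $K$ and satisfy $\sigma(k_i)\ge1$.

Let $y=(r,a)$ and $\eps>0$, and choose $g\in\mathcal G$ with $g(a)\ge\nu(a)-\eps$. For all large $i$,
\[
\sigma\big(y-k_i/\sigma(k_i)\big)\ge\sigma(y-k_i)\ge r-1+g(a+e_i)\ge\sigma(y)-\eps .
\]
One index $i$ serves for all points of a finite set, so $K$ is octahedral. \qed

\end{document}
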